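# The Harmonic Staircase: Optimal Robustness of Randomized Ensembles on Concentrated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized ensemble classifier (REC) answers each query with one randomly drawn member. With two classes, no REC is more robust than the best deterministic classifier. With more classes, the known separations are specially built distributions. We determine the optimal robustness of RECs when the classes are drawn independently from any Lipschitz generative model with concentrated latent variables, under any norm. As the attack radius grows, the optimal robust accuracy takes only the values $1,\frac12,\frac13,\dots$, up to a small error and outside transition windows whose width does not depend on the dimension or on the number of classes. Where the optimum is $1/m$, it is attained by $m$ equiprobable members, and every smaller ensemble is at chance level. Under $\ell_p$ attacks with $1<p<\infty$, well-separated classes therefore always admit radii at which two members reach 50% while all deterministic classifiers fail. We locate the steps exactly for memoryless data and for Gaussian mixtures. For the latter, sampling among the $m$ highest scores of one linear classifier is optimal.

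## 1 Introduction

Randomized ensembles (Pinot et al., 2020) cost no more at inference than a single model, but their robustness is easy to overestimate (Dbouk & Shanbhag, 2022). This led Dbouk & Shanbhag (2023) to ask when RECs help, what their limits are, and how to train them. For a fixed list of members, they showed that two members are best sampled by a fair coin or not mixed at all, and they bounded the ensemble's risk by the members' risks. They also observed that trained ensembles stay far from this bound.

These results leave open what the *data* allow when the members can be chosen freely. Can an REC beat every deterministic classifier on ordinary high-dimensional data? By how much, and with how many members?

We answer these questions for inputs of the form $G(u,w)$. Here $u$ is a latent description of the class, drawn once per class, $w$ is a nuisance variable, drawn once per example, and $G$ is any Lipschitz map, such as a deep generator. With $C$ classes, there are radii $\epsilon_1\le\epsilon_2\le\cdots$ such that the following holds approximately, outside a window below each of them.

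| Attack radius | Optimal robust accuracy | Attained by | With fewer members |
|---|---|---|---|
| below $\epsilon_1$ | $1$ | one classifier | |
| between $\epsilon_1$ and $\epsilon_2$ | $1/2$ | two members and a fair coin | $1/C$ |
| between $\epsilon_{m-1}$ and $\epsilon_m$ | $1/m$ | $m$ equiprobable members | $1/C$ |

The generator and the norm decide where the steps lie. They do not affect their heights.

**Contributions.** We first prove this staircase law (Theorem 1) through a zero–one law for robust list decoding (Theorem 2). We deduce that the extremal randomization gap $\frac12-\frac1C$ occurs for typical tasks in every sufficiently separated model under $\ell_p$ attacks, $1<p<\infty$ (Corollary 1). Next, we give a single-letter formula for the steps of memoryless models (Theorem 3). Finally, we solve Gaussian mixtures with random means and up to exponentially many classes (Theorem 4). This yields an optimal training rule and an $\ell_\infty$ example in which every step is present.

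## 2 Background and Related Work

**Randomized Defenses.** For binary problems, a deterministic classifier always matches a randomized one (Gnecco Heredia et al., 2023). For multiclass problems, the randomized optimum is a fractional packing or optimal transport problem, and small examples show that it can be strictly better (Feige et al., 2018; García Trillos et al., 2023; Dai et al., 2023). Gnecco Heredia et al. (2025) ask which distributions benefit from randomization, and construct discrete ones whose gap approaches $1/2$. Zhang et al. (2026) show that the largest gap over countably supported distributions is $\frac12-\frac1C$. We evaluate the optimum for a broad family of distributions, including continuous ones, and for every ensemble size.

**Concentration of Measure.** Fawzi et al. (2018) and Mahloujifar et al. (2019) use concentration to show that adversarial examples are unavoidable. The former work with Lipschitz generators of Gaussian latents, as we do. Optimal robust classifiers for Gaussians have been studied for two classes (Bhagoji et al., 2019) and for three collinear classes (Dobriban et al., 2020). Here concentration gives matching upper and lower bounds for any number of classes.

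**List Decoding.** Our ensembles are list decoders in the sense of Elias (1957), and our packings extend multiple packings of points (Blachman & Few, 1963; Blinovsky, 1986) to sets. Guruswami et al. (2021) find sharp thresholds for list decoding an entire random code over a finite alphabet. Our problem differs in that classes are distributions, the generator has no product structure, and the classifier may abandon most classes. Enlarging decoding sets by concentration is the blowing-up method of Ahlswede et al. (1976). The rank in our Lemma 1 is modeled on the mistake trees of Littlestone (1988). To locate the steps we also use the standard tools of expurgation, planting and truncated second moments.

## 3 Preliminaries & Problem Setup

**Notation.** Inputs lie in $\mathbb R^d$ with an arbitrary norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. We write $B(x,\epsilon)$ for the closed ball and $E^s$ for the open $s$-neighborhood of a set $E$. There are $C\ge2$ equally likely classes with laws $P_1,\dots,P_C$.

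A randomized classifier is a Borel map $q$ from inputs to probability vectors on $[C]$. An REC with members $f_1,\dots,f_M$ and sampling probability $\alpha$ has $q_c(z)=\sum_i\alpha_i\mathbb 1\{f_i(z)=c\}$. Members are arbitrary Borel classifiers. The attacker knows $q$ and the label, but not the member that will be drawn.

**Definition 1.** Let $\underline q_c(x)=\inf_{z\in B(x,\epsilon)}q_c(z)$, which is universally measurable. The *robust accuracy* of $q$, one minus its adversarial risk, is
$$\mathrm{acc}_\epsilon(q)=\frac1C\sum_{c=1}^C\int\underline q_c\,dP_c .$$

**Definition 2.** A *concentrated model* consists of:

- complete separable metric probability spaces $(\mathcal U,\mu)$ and $(\mathcal W,\nu)$;
- a generator $G:\mathcal U\times\mathcal W\to\mathbb R^d$ that is 1-Lipschitz in each argument;
- a function $\tau:(0,1)\to(0,\infty)$ such that, in both spaces, the $\tau(\beta)$-neighborhood of any Borel set of measure at least $\beta$ has measure at least $1-\beta$.

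Let $P_u$ be the law of $G(u,w)$ for $w\sim\nu$. A *task* is an i.i.d. draw $\mathbf u=(u_1,\dots,u_C)$ from $\mu$, and its classes are $P_c=P_{u_c}$.

For standard Gaussian latents of any dimension and an $L$-Lipschitz generator, multiply both latent metrics by $L$. Gaussian isoperimetry then gives $\tau(\beta)=L\sqrt{8\log(1/\beta)}$.

## 4 The Optimal Robustness of Randomized Ensembles

This section states the general results. All proofs are in Appendix A.

### 4.1 Ensembles and Packings

A family of Borel sets is an *$(m,\epsilon)$-packing* if no ball of radius $\epsilon$ meets more than $m$ of them.

**Proposition 1.** *If $E_1,\dots,E_C$ is an $(m,\epsilon)$-packing, then some equiprobable REC with $m$ members has*
$$\mathrm{acc}_\epsilon\ge\frac1m\cdot\frac1C\sum_cP_c(E_c).$$

**Intuition.** An attacked input can have come from at most $m$ of the sets, and each member bets on one of them. Conversely, for any $q$, the sets $\{\underline q_c>\frac1{m+1}\}$ have the packing property, because probabilities sum to one. So a classifier that beats $\frac1{m+1}$ on *some* of the data reveals a packing that would give $\frac1m$ there. The task is to extend that packing to almost all of the data.

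### 4.2 The Staircase

Fix $0<\delta\le1/6$ and define the window $\xi_m=3\tau(\delta^{24m})$. For Gaussian latents,
$$\xi_m\le42L\sqrt{m\log(1/\delta)}.$$

**Theorem 1.** *For every concentrated model, norm and $C\ge2$, there are radii*
$$0=\epsilon_0\le\epsilon_1\le\dots\le\epsilon_{C-1}<\epsilon_C=\infty,$$
*which may depend on $\delta$ but not on the task, such that the following hold for all $m\in[C]$ and $\epsilon\ge0$.*

1. *If $\epsilon<\epsilon_m-\xi_m$, then with probability at least $1-\delta$, some equiprobable REC with $m$ members has $\mathrm{acc}_\epsilon\ge(1-\delta)/m$.*
2. *If $\epsilon>\epsilon_{m-1}$, then with probability at least $1-\delta$, every randomized classifier has $\mathrm{acc}_\epsilon\le\frac1m+2\delta$, and every REC with fewer than $m$ members has $\mathrm{acc}_\epsilon\le\frac1C+2\delta$.*

**Optimal Sampling.** For a fixed list of three or more members, the best sampling probability can be nonuniform (Dbouk & Shanbhag, 2023). When the members are optimized too, uniform sampling is optimal up to $3\delta$ on every step $\epsilon_{m-1}<\epsilon<\epsilon_m-\xi_m$.

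**Ensemble Size.** On that step, any $m-1$ members do about as well as a constant prediction, and members beyond the $m$-th add almost nothing. Adding members one at a time thus shows almost no progress in robust accuracy until the last one arrives.

**Width of the Windows.** For $m=1$, the order $L\sqrt{\log(1/\delta)}$ cannot be improved. Two Gaussian classes with noise level $\sigma$ and means $2a$ apart have optimal accuracy $\Phi((a-\epsilon)_+/\sigma)$, where $\Phi$ is the normal distribution function (Bhagoji et al., 2019). A union bound over classes would give windows of order $L\sqrt{m\log C}$. With exponentially many classes, these would be as large as the radii themselves.

The next result removes the dependence on $C$. For $1\le m<C$, put $n_m=\max\{m+1,\lceil\delta C\rceil\}$. Call a task *weakly $(m,\epsilon)$-packable* if, for some $n_m$ of its classes, there is an $(m,\epsilon)$-packing $(E_c)$ with every $P_c(E_c)\ge\delta$.

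**Theorem 2.** *Suppose that the weakly $(m,\epsilon+\xi_m)$-packable tasks have outer probability greater than $\delta$. Then one can measurably assign to every task an $(m,\epsilon)$-packing $F_1,\dots,F_C$ such that*
$$\mathbb E\,[1-P_c(F_c)]\le\delta^{2m}\qquad\text{for all }c\in[C].$$

**Intuition.** The hypothesis selects good classes with hindsight. We convert it into an online rule that adds one latent at a time and always has a set of choices of measure at least $\delta^{24m}$. By concentration, a fresh latent is close to one of these choices, so it can borrow that choice's decoding set. This protects a constant fraction of $C$ fresh classes with very small error. Intersecting a bounded number of such solutions for each class protects all $C$ classes.

### 4.3 Special Case of Two Members

Theorem 1 allows a step to be empty. Under $\ell_p$ attacks with $1<p<\infty$, two members always improve on the first threshold by a constant factor.

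**Corollary 1.** *Let the norm be $\ell_p$ with $1<p<\infty$. Put $r=\max\{p,\frac p{p-1}\}$ and $\kappa=(4/3)^{1/r}$. If*
$$\epsilon_1<\epsilon<\kappa(\epsilon_1-\xi_1),$$
*then with probability at least $1-2\delta$:*

- *every deterministic classifier has $\mathrm{acc}_\epsilon\le\frac1C+2\delta$;*
- *some equiprobable two-member REC has $\mathrm{acc}_\epsilon\ge\frac{1-\delta}2$ and clean accuracy at least $1-\delta$.*

**Interpretation.** The interval is nonempty once $\epsilon_1$ exceeds a constant multiple of $\xi_1$. This is the only separation assumption. The gap then matches the extremal value $\frac12-\frac1C$ of Zhang et al. (2026) up to $3\delta$. Deterministic ensembles of any size are among the classifiers that fail.

**Theoretical Limit.** By Dbouk & Shanbhag (2023), two members can at best halve the risk of the better one. Corollary 1 attains this limit as $C\to\infty$ and $\delta\to0$, even when the comparison is with the best of all deterministic classifiers.

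### 4.4 Locating the Steps

Consider models indexed by $k\to\infty$, with $\frac1k\log C\to R$ and radius $\epsilon=\rho a_k$ for a scale $a_k$. Put $\rho_0=0$. We say that *the steps lie at* $\rho_1,\rho_2,\dots$ if the following hold with probability tending to one, whenever $m$ is fixed, $C>m$ and $\rho_{m-1}<\rho<\rho_m$:

- the optimal robust accuracy is $\frac1m+o(1)$;
- an equiprobable REC with $m$ members attains it up to $o(1)$;
- every smaller REC has accuracy at most $\frac1C+o(1)$.

Let $P$ be the law of a pair $(U,X)$, and let $P_U$ be the law of $U$. In the *memoryless model*, a class latent $u$ and an example $x\in\mathbb R^k$ of that class have i.i.d. coordinate pairs $(u_j,x_j)\sim P$.

Let $\Pi_m$ be the set of exchangeable laws of $m+1$ pairs $(U_0,X_0),\dots,(U_m,X_m)$, each with law $P$. For $\pi\in\Pi_m$ define
$$D(\pi)=\mathrm{KL}\big(\mathrm{law}(U_0,X_0,U_1,\dots,U_m)\ \big\|\ P\otimes P_U^{\otimes m}\big).$$

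**Theorem 3.** *Let $P$ have finite support and let $R>0$. Under $\ell_p$ attacks with $1\le p<\infty$ and $a_k=k^{1/p}$, the steps of the memoryless model lie at*
$$\rho_m=\min_{\pi\in\Pi_m:\ D(\pi)\le mR}\ \Big(\mathbb E_\pi\min_{z\in\mathbb R}\frac1{m+1}\sum_{i=0}^m|X_i-z|^p\Big)^{1/p}.$$

**Interpretation.** The attacker can choose among about $e^{mRk}$ tuples of competing classes, which explains the constraint on $D$. Exchangeability says that the attacked input must be equally well explained by each of the $m+1$ classes. Otherwise the defender could discard the less typical explanations.

## 5 An Optimal Ensemble for Gaussian Mixtures

Let $G(u,w)=u+\sigma w$, with $u,w$ standard Gaussian in $\mathbb R^k$ and $\sigma>0$. Assume $0\le R<\frac12\log(1+\sigma^{-2})$. The upper limit is the Shannon capacity, and $R=0$ includes a fixed number of classes. Define
$$\psi_m(t)=1-t^2+\frac{1-(e^{-R}/t)^{2m}}m,\qquad
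\lambda_m=\min_{t>0:\ \psi_m(t)\ge0}\Big\{t-\sigma\sqrt{\psi_m(t)}\Big\}.$$

**Top-$m$ Sampling.** Score class $c$ at input $z$ by $\langle z,u_c\rangle/|u_c|$. Member $j\in[m]$ returns the class with the $j$-th highest score, with ties broken by index. The members are equiprobable.

**Theorem 4.** *Under $\ell_2$ attacks with $a_k=\sqrt k$, the steps of the Gaussian mixture lie at*
$$\rho_m=\lambda_m\sqrt{\frac m{m+1}}.$$
*These numbers are positive and strictly increasing. Top-$m$ sampling attains the optimum on the $m$-th step.*

For example, $\sigma=1$ and $R=0.1$ give $\rho_1\approx0.331$, $\rho_2\approx0.385$ and $\rho_3\approx0.410$. The ensemble uses the same $C$ scores as the deterministic linear classifier.

**Training.** The same rule remains optimal when the means must be learned.

**Corollary 2.** *Suppose the learner sees only $n$ examples per class, with $n$ fixed. Put $\theta^2=\frac n{n+\sigma^2}$ and $\sigma_n^2=(1+\sigma^2-\theta^2)/\theta^2$, and assume $R<\frac12\log(1+\sigma_n^{-2})$. Then Theorem 4 holds for expected accuracy, optimized over all learners, with steps at $\theta\rho_m(R,\sigma_n)$. Top-$m$ sampling with the sample means attains the optimum.*

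**The $\ell_\infty$ Threat Model.** Corollary 1 uses the roundness of the ball. Randomization can be just as valuable without it, as low-rank Gaussian data show.

**Corollary 3.** *Let $R>0$ and $G(u,w)=H(u+\sigma w)$, where $H\in\mathbb R^{d\times k}$ satisfies $\|Hv\|_\infty=(1+o(1))|v|$ uniformly in $v$. Under $\ell_\infty$ attacks with $a_k=\sqrt k$, the steps lie at $\lambda_m/\sqrt2$. These numbers are positive and strictly increasing.*

Any $H$ whose rows form an $o(1)$-net of the unit sphere qualifies.

## 6 Discussion

On concentrated data with independently drawn classes, one integer describes what randomization can do at a given radius outside the windows. It is both the reciprocal of the optimal accuracy and the number of members needed. Randomization is unnecessary below the first window. On each later step, it is the only way to do appreciably better than chance.

The results concern unrestricted members, and we give an efficient construction only for Gaussian mixtures under $\ell_2$ attacks. Theorem 1 is informative only when the steps are longer than the windows. In particular, it does not settle full-rank isotropic Gaussians under $\ell_\infty$ attacks of constant radius. Whether benchmark datasets are concentrated enough to show the staircase is an empirical question that we have not tested.

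## A Omitted Proofs

### A.1 Proof of Proposition 1

Replace each $E_c$ by a $\sigma$-compact subset of the same $P_c$-measure. The list
$$\mathcal L(z)=\{c:B(z,\epsilon)\cap E_c\ne\varnothing\}$$
is then a Borel function of $z$ with at most $m$ entries. Let member $j$ return entry number $\min\{j,|\mathcal L(z)|\}$ in increasing order, or class 1 if the list is empty. If $x\in E_c$ and $z\in B(x,\epsilon)$, then $c\in\mathcal L(z)$, so some member returns $c$. Hence $\underline q_c\ge1/m$ on $E_c$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Useful Lemma

**Lemma 1.** *Let $\Omega$ be a countable probability space, and let $\mathcal G$ be a set of finite sequences from $\Omega$ that is closed under taking subsequences. Let $1\le h\le n$ and $0<\beta<1$. Suppose that a sequence of $n$ independent samples lies in $\mathcal G$ with probability greater than $2^n\beta^{n-h+1}$. Then there is $\mathcal T\subseteq\mathcal G$, containing the empty sequence, such that every $T\in\mathcal T$ of length less than $h$ satisfies*
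$$\mathbb P\{\omega:T\omega\in\mathcal T\}\ge\beta.$$
*Here $T\omega$ denotes $T$ with $\omega$ appended.*

*Proof.* Put $\mathcal G_0=\mathcal G$ and
$$\mathcal G_{j+1}=\{T:\mathbb P\{\omega:T\omega\in\mathcal G_j\}\ge\beta\}.$$
By induction, every $\mathcal G_j$ is closed under subsequences. Since $T$ is a subsequence of $T\omega$, we also have $\mathcal G_{j+1}\subseteq\mathcal G_j$. If $\mathcal G_h$ is nonempty, it contains the empty sequence, and
$$\mathcal T=\{T:|T|\le h,\ T\in\mathcal G_{h-|T|}\}$$
has the required property.

Suppose instead that $\mathcal G_h$ is empty. Each $T\in\mathcal G$ then has a rank
$$r(T)=\max\{j:T\in\mathcal G_j\}\in\{0,\dots,h-1\}.$$
Appending an element cannot raise the rank. Because $T\notin\mathcal G_{r(T)+1}$, a random element keeps the sequence in $\mathcal G$ with the same rank with probability less than $\beta$.

Along the prefixes of a length-$n$ sequence in $\mathcal G$, the rank drops at most $h-1$ times. It is therefore preserved at $n-h+1$ or more positions. For a fixed set of $n-h+1$ positions, this has probability at most $\beta^{n-h+1}$. There are at most $2^n$ such sets, which contradicts the hypothesis. ∎

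#### A.2.2 Main Proof

Write $n=n_m$, $\beta=\delta^{24m}$ and $s=\tau(\beta)$, so that $\xi_m=3s$. Put
$$b=\max\Big\{1,\Big\lfloor\frac n{2m+2}\Big\rfloor\Big\},\qquad h=(m+1)b.$$
Since $n\ge m+1$, these satisfy
$$h\le n\le8mb,\qquad n-h+1\ge b.\tag{1}$$

**Step 1: an online rule.** Partition $\mathcal U$ into countably many Borel cells of diameter at most $s$, and let $\Omega$ be the set of cells. Let $\mathcal G$ consist of the finite sequences of cells that have a *witness*. A witness is a point $u_i'$ in the $i$-th cell for each $i$, together with an $(m,\epsilon+3s)$-packing $(E_i)$ such that every $P_{u_i'}(E_i)\ge\delta$. The family $\mathcal G$ is countable and closed under subsequences. Fix one witness for each of its sequences.

The cells of a weakly packable task have a length-$n$ subsequence in $\mathcal G$. This last event is measurable, so its probability exceeds $\delta$. We have $\binom Cn\le(eC/n)^n\le(e/\delta)^n$. By a union bound, $n$ independent cells therefore lie in $\mathcal G$ with probability greater than
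$$\delta(\delta/e)^n\ \ge\ 2^n\delta^{3n}\ \ge\ 2^n\beta^{b}\ \ge\ 2^n\beta^{n-h+1}.$$
Here we used $\delta\le1/6<1/(2e)$ and (1). Lemma 1 now provides $\mathcal T$.

**Step 2: protecting at most $h$ fresh classes.** Process at most $h$ independent latents in order, starting from the empty sequence $T$. When $u_i$ arrives, look for a cell $\omega$ at distance less than $s$ from $u_i$ with $T\omega\in\mathcal T$. If there is one, append the first such cell to $T$ and *accept* $i$. Otherwise leave $T$ unchanged.

Before each step $|T|<h$, so the cells with $T\omega\in\mathcal T$ have total measure at least $\beta$. Also, $u_i$ is independent of the current $T$. By concentration, $i$ is accepted with probability at least $1-\beta$.

At the end, take the witness $(u_i',E_i)$ of the final $T$, indexed by the accepted classes. Put $F_i=E_i^{3s}$ if $i$ was accepted, and $F_i=\varnothing$ otherwise. By the triangle inequality, $(F_i)$ is an $(m,\epsilon)$-packing.

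For accepted $i$, we have $\mathrm{dist}(u_i,u_i')<2s$. The set $V=\{w:G(u_i',w)\in E_i\}$ has measure at least $\delta\ge\beta$, and the Lipschitz property gives $G(u_i,w)\in F_i$ for all $w\in V^s$. Thus $P_{u_i}(F_i)\ge1-\beta$, whichever witness was used. For every $i$ we obtain
$$\mathbb E[1-P_{u_i}(F_i)]\le2\beta.\tag{2}$$
The construction is measurable, since it has countably many outcomes, each occurring on a Borel event.

**Step 3: protecting all classes.** Split $[C]$ into $N=\lceil C/b\rceil$ blocks of size at most $b$. By (1) and $\delta C\le n\le C$,
$$m+1\le N\le 2C/b\le16m/\delta.$$
Run Step 2 on the union of every choice of $m+1$ blocks. Let $F_c$ be the intersection of all the sets assigned to class $c$.

Any $m+1$ classes occur together in some run, so no ball of radius $\epsilon$ meets all of their sets. Hence $(F_c)$ is an $(m,\epsilon)$-packing. Each class takes part in
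$$\binom{N-1}m\le(16e/\delta)^m\le\delta^{-4m}$$
runs. By (2), $\mathbb E[1-P_c(F_c)]\le2\delta^{20m}\le\delta^{2m}$. ∎

### A.3 Proof of Theorem 1

For $1\le m<C$, let $\epsilon_m$ be the supremum of the radii $\epsilon\ge0$ at which the weakly $(m,\epsilon)$-packable tasks have outer probability greater than $\delta$. Take $\sup\varnothing=0$.

This supremum is finite. Indeed, as $\epsilon\to\infty$, the ball $B(0,\epsilon)$ carries more than $1-\delta$ of every class with probability tending to one. It then meets all $n_m>m$ sets of any candidate packing.

The radii are nondecreasing. We have $n_{m+1}\le n_m+1$, and adding one class with the set $\mathbb R^d$ turns an $(m,\epsilon)$-packing into an $(m+1,\epsilon)$-packing.

**Lower bound.** If $m=C$, use the $C$ constant classifiers. Otherwise $\epsilon+\xi_m<\epsilon_m$, so Theorem 2 applies. By Markov's inequality, $\frac1C\sum_cP_c(F_c)\ge1-\delta$ with probability at least $1-\delta$. Proposition 1 gives part 1.

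**Upper bound.** Part 2 is trivial for $m=1$, so let $m\ge2$. With probability at least $1-\delta$, the task is not weakly $(m-1,\epsilon)$-packable. Fix such a task and any $q$, and put
$$s_c=\max\{s\in[0,1]:P_c(\underline q_c\ge s)\ge\delta\}.$$
Then $P_c(\underline q_c>s_c)\le\delta$, so
$$\mathrm{acc}_\epsilon(q)\le\delta+\frac1C\sum_cs_c.\tag{3}$$

Choose Borel sets $E_c\subseteq\{\underline q_c\ge s_c\}$ with $P_c(E_c)\ge\delta$. If $B(z,\epsilon)$ meets $E_c$, then $q_c(z)\ge s_c$. This has two consequences:

- the sets with $s_c>1/m$ form an $(m-1,\epsilon)$-packing;
- if $q$ is an REC with fewer than $m$ members, so do the sets with $s_c>0$.

Each of these packings has fewer than $n_{m-1}=\max\{m,\lceil\delta C\rceil\}$ sets.

Suppose first that $n_{m-1}=\lceil\delta C\rceil$. Then each packing has fewer than $\delta C$ sets. So the average of the $s_c$ is at most $\frac1m+\delta$, and it is at most $\delta$ for an REC with fewer than $m$ members.

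Suppose next that $n_{m-1}=m$. Then for any $m$ classes, some ball meets all their sets, so their $s_c$ sum to at most 1. Averaging over all choices of $m$ classes gives $\frac1C\sum_cs_c\le\frac1m$. For an REC with fewer than $m$ members, at most $m-1$ of the $s_c$ are positive, and therefore $\sum_cs_c\le1$.

In both cases, (3) gives part 2. ∎

### A.4 Proof of Corollary 1

We use the following inequality (Williams & Wells, 1978), valid for $x_1,\dots,x_n\in\ell_p$:
$$\frac1{n^2}\sum_{i,j}\|x_i-x_j\|_p^r\le\frac{2^{r-1}}n\sum_i\|x_i\|_p^r.$$
It follows by interpolation: with uniform probability measure on the indices, the map $(x_i)\mapsto(x_i-x_j)$ has norm at most $\sqrt2$ on $L_2(\ell_2)$, and at most 2 on $L_\infty(\ell_1)$ and $L_\infty(\ell_\infty)$.

For $n=3$, it shows that among three points in a ball of radius $\epsilon$, some two are within distance $2\epsilon/\kappa$. These two lie in a ball of radius $\epsilon/\kappa$ about their midpoint. Hence every $(1,\epsilon/\kappa)$-packing is a $(2,\epsilon)$-packing.

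Since $\epsilon/\kappa+\xi_1<\epsilon_1$, Theorem 2 and Markov's inequality give such a packing, of average mass at least $1-\delta$, with probability at least $1-\delta$. Apply Proposition 1. Points of different sets are more than $2\epsilon/\kappa>\epsilon$ apart, so the list at an unperturbed point of the $c$-th set is $\{c\}$. This gives the clean accuracy.

The bound for deterministic classifiers is part 2 of Theorem 1 with $m=2$. ∎

### A.5 Proof of Theorem 3

#### A.5.1 Useful Lemma

The next lemma also covers Gaussian $P$.

**Lemma 2.** *Consider concentrated models with $\frac1k\log C\to R$ and $C>m$, whose inputs are $Hx$ for a linear map $H$, where the coordinate pairs $(u_j,x_j)$ are i.i.d. with law $P$. Let $\pi\in\Pi_m$ satisfy $D(\pi)<mR$ or $D(\pi)=0$. Suppose that under $\pi^{\otimes k}$, with probability tending to one, the points $Hx_0,\dots,Hx_m$ lie in a ball of radius $r_k$. Then for every fixed $\delta$ and all large $k$, we have $\epsilon_m\le r_k+\xi_m$.*

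*Proof.* Plant a tuple in the task as follows. Choose distinct labels $c_0,\dots,c_m$ uniformly, draw $(u_{c_i},x_i)_{i=0}^m$ from $\pi^{\otimes k}$, and draw the other latents independently. We first show that $(\mathbf u,c_0,x_0)$ is within $o(1)$ in total variation of an ordinary task with an ordinary labeled example. This is immediate if $D(\pi)=0$. Otherwise, fix $R'$ with $D(\pi)/m<R'<R$.

For $S\subseteq[m]$, let $\phi_S$ be the density of $(u_0,x_0,u_S)$ under $\pi^{\otimes k}$, relative to the law in which the latents $u_S$ are drawn independently. In particular $\phi_\varnothing=1$. If $|S|=j$, then $\log\phi_S$ is a sum of $k$ i.i.d. terms with mean
$$D_j=\sum_{i=1}^jI(U_i;X_0,U_0,\dots,U_{i-1}).$$
By exchangeability, the summands are nondecreasing in $i$. Hence $D_j\le\frac jmD(\pi)<jR'$ for $j\ge1$. By the law of large numbers, the event
$$\mathcal E=\{\phi_S\le e^{|S|R'k}\text{ for all }S\}$$
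has $\pi^{\otimes k}$-probability $1-o(1)$.

The likelihood ratio of the planted law to the ordinary law is
$$\Lambda=\operatorname*{avg}_{c_1,\dots,c_m}\phi_{[m]}(u_{c_0},x_0,u_{c_1},\dots,u_{c_m}),$$
where the average is over distinct labels other than $c_0$. Let $\tilde\Lambda\le\Lambda$ be the same average of $\phi_{[m]}\mathbb 1_{\mathcal E}$. Under the ordinary law, $\mathbb E\Lambda=1$ and $\mathbb E\tilde\Lambda=1-o(1)$.

Consider two terms of $\tilde\Lambda$ whose tuples $(c_1,\dots,c_m)$ share $j$ labels. Integrating the first term over its unshared latents gives at most $\phi_S\mathbb 1\{\phi_S\le e^{jR'k}\}\le e^{jR'k}$, where $S$ is the set of its shared positions. The second term has mean at most 1. Such pairs make up a fraction $O(C^{-j})$ of all pairs, so
$$\mathbb E\tilde\Lambda^2\le1+\sum_{j=1}^mO(C^{-j})e^{jR'k}=1+o(1).$$
Thus $\mathbb E|\Lambda-1|\to0$, as claimed. By exchangeability, the same conclusion holds for every $(\mathbf u,c_i,x_i)$.

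Now suppose that $\epsilon_m>r_k+\xi_m$. Theorem 2 assigns an $(m,r_k)$-packing $(F_c)$ to every task. Under the planted law, we have $x_i$ mapped into $F_{c_i}$ by $H$ for all $i$ with probability at least
$$1-(m+1)\delta^{2m}-o(1)\ge\tfrac12-o(1).$$
For large $k$, some ball of radius $r_k$ therefore meets $m+1$ sets of a packing, a contradiction. ∎

#### A.5.2 Main Proof

**Concentration.** Let $w_1,\dots,w_k$ be i.i.d. random functions, where $w_j(a)$ has the law of $X$ given $U=a$. Put $G(u,w)_j=w_j(u_j)$. Give both latent spaces the metric $K\,d_{\mathrm{Hamming}}^{1/p}$, where $K>0$ bounds the diameter of the support of $X$. Then $G$ is 1-Lipschitz in each argument. The bounded differences inequality gives $\xi_m=O(k^{1/(2p)})=o(a_k)$ for fixed $m$ and $\delta$.

**Upper bound.** Let $\rho>\rho_m$. Mix an optimal $\pi$ with a small amount of $P^{\otimes(m+1)}$. By convexity of KL divergence, the mixture has $D<mR$, and its cost is still below $\rho^p$.

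In each coordinate, choose the minimizing center $z$ as a symmetric function of $X_0,\dots,X_m$. By exchangeability, $\mathbb E|X_i-z|^p<\rho^p$ for every $i$. The planted points therefore lie in a ball of radius $\rho a_k$ with probability tending to one. Lemma 2 gives $\limsup_k\epsilon_m/a_k\le\rho_m$ for every fixed $\delta$. Applying this at index $m-1$, part 2 of Theorem 1 yields both upper bounds on the $m$-th step, since $\delta$ is arbitrary.

**Lower bound.** Let $\rho<\rho_m$ and $\gamma>0$. The *type* of a tuple of vectors is the empirical law of its $k$ coordinates. Let $E_c$ consist of the vectors $x$, with coordinates in the support of $X$, for which:

- the type of $(u_c,x)$ is within $\gamma$ of $P$ in total variation;
- for all distinct $c_1,\dots,c_m\ne c$, the type of $(u_c,x,u_{c_1},\dots,u_{c_m})$ has divergence at most $m(R+\gamma)$ from $P\otimes P_U^{\otimes m}$.

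By the method of types, a fixed tuple violates the second condition with probability at most $\mathrm{poly}(k)e^{-m(R+\gamma)k}$. A union bound over the at most $C^m$ tuples gives $\mathbb EP_c(E_c)\to1$.

Suppose that points $x_i\in E_{c_i}$ from $m+1$ distinct classes lie in a ball of radius $\rho a_k$. Average the joint type of the pairs $(u_{c_i},x_i)$ over all permutations of $i$. The resulting law is exchangeable, has marginals within $\gamma$ of $P$, and has cost at most $\rho^p$. By convexity, it also has $D\le m(R+\gamma)$.

If such laws existed for arbitrarily small $\gamma$, a limit point would contradict the definition of $\rho_m$. So for small $\gamma$, the sets $E_c$ form an $(m,\rho a_k)$-packing. Proposition 1 completes the proof. ∎

### A.6 Proof of Theorem 4

#### A.6.1 Useful Lemmas

**Lemma 3.** *We have $0<\lambda_m\le1$, and $\lambda_m$ is right-continuous in $R$. If $R=0$, then $\lambda_m=1$. If $R>0$, then $\lambda_m<\lambda_{m+1}$.*

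*Proof.* The function $\psi_m$ is strictly concave, tends to $-\infty$ at $0$ and $\infty$, and has $\psi_m(1)\ge0$. So the feasible set is a compact interval containing 1, and $\lambda_m\le1$. If $R=0$, then $\psi_m(1)=\psi_m'(1)=0$, and the interval is $\{1\}$.

The value $\lambda_m$ is nonincreasing in $R$. As $R'\downarrow R$, the minimizers stay in a compact interval and their limit points are feasible for $R$. This gives right-continuity.

By the weighted AM–GM inequality,
$$\frac m{m+1}(1+\sigma^{-2})t^2+\frac1{m+1}(e^{-R}/t)^{2m}\ \ge\ \big((1+\sigma^{-2})e^{-2R}\big)^{m/(m+1)}>1.$$
This rearranges to $t^2>\sigma^2\psi_m(t)$, so $\lambda_m>0$.

Finally, let $R>0$. For positive $a\ne1$, the quantity $(1-a^m)/m$ strictly decreases in $m$. Thus $\psi_{m+1}(t)<\psi_m(t)$ unless $t=e^{-R}$. That point is interior to the feasible interval, and the objective there has derivative $1-\sigma\sqrt{e^{2R}-1}>0$. So it is not the minimizer for $m+1$, and $\lambda_m<\lambda_{m+1}$. ∎

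**Lemma 4.** *Let $v_0,\dots,v_m,\omega$ be unit vectors with $\omega\perp v_0$ and Gram determinant at least $e^{-2mR}$. If $\langle z,v_i\rangle\ge\langle z,v_0\rangle$ for all $i$, then $|v_0+\sigma\omega-z|\ge\rho_m$.*

*Proof.* If $\langle z,v_0\rangle\le0$, projecting onto $v_0$ shows that the distance is at least $1\ge\rho_m$.

Otherwise, let $V=\mathrm{span}(v_0,\dots,v_m)$, and let $e$ be the normalized projection of $z$ onto $V$. Then $\langle e,v_i\rangle\ge\langle e,v_0\rangle>0$ for all $i$. Write $v_0=\sqrt{1-s^2}\,e+se'$, where $s\ge0$ and $e'\in V$ is a unit vector orthogonal to $e$. Let $g$ be the length of the projection of $\omega$ onto $V$. We have $\langle z,e'\rangle=0$ and $\langle\omega,e'\rangle=\langle\omega,e'-sv_0\rangle$. Projecting onto $e'$ therefore gives
$$|v_0+\sigma\omega-z|\ge s-\sigma g\sqrt{1-s^2}.\tag{4}$$

Define $t>0$ by $mt^2=\sum_i(1-\langle v_i,e\rangle^2)$. Then $s\ge t\sqrt{m/(m+1)}$.

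Take an orthonormal basis of $V$ that begins with $e$. The matrix $\sum_iv_iv_i^\top$ has first diagonal entry $m+1-mt^2$, and its other $m$ diagonal entries sum to $mt^2$. By Hadamard's inequality and AM–GM,
$$e^{-2mR}\le(1-g^2)\det\mathrm{Gram}(v_0,\dots,v_m)\le(1-g^2)(m+1-mt^2)t^{2m}.$$
This rearranges to $g^2(m+1-mt^2)\le m\psi_m(t)$. In particular, $\psi_m(t)\ge0$.

The right side of (4) increases with $s$. Substituting $t\sqrt{m/(m+1)}$ for $s$ bounds it below by
$$\sqrt{\tfrac m{m+1}}\Big(t-\sigma\sqrt{\psi_m(t)}\Big)\ge\rho_m.\qquad∎$$

#### A.6.2 Main Proof

Lemma 3 shows that the $\rho_m$ are positive and strictly increasing.

**Lower bound.** Let $\rho<\rho_m$. Choose $R'>R$, below capacity, with $\rho<\rho_m(R')$. Consider an example $x=u_c+\sigma w$. Let $v_0=u_c/|u_c|$, and let $\omega$ be the normalized component of $w$ orthogonal to $v_0$. Then $|x/\sqrt k-v_0-\sigma\omega|\to0$ in probability.

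Fix $m$ other classes, with normalized means $v_1,\dots,v_m$. By Gram–Schmidt, the Gram determinant $\Gamma$ of $v_0,\omega,v_1,\dots,v_m$ is a product of independent variables with laws
$$\mathrm{Beta}\Big(\frac{k-j-1}2,\frac{j+1}2\Big),\qquad j=1,\dots,m.$$
The beta integral gives $\mathbb E\,\Gamma^{-(k/2-m-1)}\le\mathrm{poly}(k)$. By Markov's inequality,
$$\mathbb P(\Gamma<e^{-2mR'})\le\mathrm{poly}(k)e^{-mR'k}.$$
So with probability tending to one, $\Gamma\ge e^{-2mR'}$ for all choices of the $m$ classes.

Apply Lemma 4 at rate $R'$. With probability tending to one, no $z\in B(x,\rho\sqrt k)$ gives $m$ other classes a score at least that of $c$. Then $c$ stays among the top $m$ throughout the ball. Hence top-$m$ sampling has accuracy $\frac1m-o(1)$ in probability.

**Upper bound.** Let $R>0$. Choose $t$ with $\psi_m(t)>0$, and choose $0\le a<\sqrt{\psi_m(t)}$. By concavity of $\psi_m$, the number $\lambda=t-\sigma a\ge\lambda_m$ can be made arbitrarily close to $\lambda_m$. Put
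$$J=m+1-mt^2=m\psi_m(t)+(e^{-R}/t)^{2m}>ma^2.$$

Let $U_0,\dots,U_m$ be standard Gaussians with common correlation $1-t^2$. Their covariance has eigenvalue $J$ once and eigenvalue $t^2$ with multiplicity $m$. Let $Z$ be an independent standard Gaussian, and define
$$W_i=\frac a{tJ}\Big(\sum_{j=0}^mU_j-JU_i\Big)+\sqrt{1-\frac{ma^2}J}\;Z,\qquad X_i=U_i+\sigma W_i.$$
The expression in parentheses is uncorrelated with $U_i$ and has variance $mt^2J$. So $W_i$ is a standard Gaussian independent of $U_i$, and the law $\pi$ of the pairs $(U_i,X_i)$ lies in $\Pi_m$.

The vector $(W_0,U_0,\dots,U_m)$ has unit variances and covariance determinant $t^{2m}(J-ma^2)$. Therefore
$$D(\pi)=-\tfrac12\log\big(t^{2m}(J-ma^2)\big)<mR.$$

Also $X_i-X_j=(\lambda/t)(U_i-U_j)$, which has variance $2\lambda^2$. Under $\pi^{\otimes k}$, with probability tending to one,
$$|x_i-x_j|=(\sqrt2\,\lambda+o(1))\sqrt k\qquad\text{for all }i\ne j.\tag{5}$$
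The points are then within $\big(\lambda\sqrt{m/(m+1)}+o(1)\big)\sqrt k$ of their centroid.

If $R=0$, the same construction with $t=1$ and $a=0$ has $D(\pi)=0$ and $\lambda=\lambda_m=1$.

In both cases $\xi_m=O(1)$, so Lemma 2 gives $\limsup_k\epsilon_m/\sqrt k\le\rho_m$ for every fixed $\delta$. Applying this at index $m-1$, part 2 of Theorem 1 completes the proof. ∎

### A.7 Proof of Corollary 2

Let $\bar x_c$ be the sample mean of class $c$. Given the training set, $u_c$ has law $N(\theta^2\bar x_c,(1-\theta^2)I)$. A new example of class $c$ therefore has the conditional law of $\theta(\tilde u_c+\sigma_nw)$, where the vectors $\tilde u_c=\theta\bar x_c$ are i.i.d. standard Gaussians.

For a fixed classifier, robust accuracy is linear in the class laws. So the conditional expected accuracy of any learned classifier equals its accuracy on this mixture. The mixture is the model of Theorem 4 with noise $\sigma_n$, scaled by $\theta$. Its normalized means are $\bar x_c/|\bar x_c|$, which the learner knows. Accuracies are bounded, so taking expectations in Theorem 4 proves the claim. ∎

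### A.8 Proof of Corollary 3

Positivity and strict monotonicity follow from Lemma 3. The generator is $O(1)$-Lipschitz into $\ell_\infty$, so $\xi_m=O(1)$.

**Upper bound.** In $\ell_\infty$, a set of diameter $2r$ lies in a ball of radius $r$. By (5), the planted points $Hx_i$ lie in a ball of radius $(\lambda/\sqrt2+o(1))\sqrt k$. Lemma 2 gives $\limsup_k\epsilon_m/\sqrt k\le\lambda_m/\sqrt2$, and part 2 of Theorem 1 applies as before.

**Lower bound.** Let $\rho<\lambda_m/\sqrt2$, and choose $\rho'$ with
$$\rho\sqrt{\frac{2m}{m+1}}<\rho'<\lambda_m\sqrt{\frac m{m+1}}.$$
For each $c$, consider the set of $x\in\mathbb R^k$ for which $c$ is among the top $m$ scores throughout the Euclidean ball of radius $\rho'\sqrt k$ about $x$. Let $E_c$ be a $\sigma$-compact subset with the same class-$c$ mass. These sets form a Euclidean $(m,\rho'\sqrt k)$-packing, and their average mass tends to one in probability by Section A.6.2.

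Suppose that an $\ell_\infty$ ball of radius $\rho\sqrt k$ meets $m+1$ of the sets $HE_c$. The corresponding $m+1$ points of $\mathbb R^k$ have Euclidean diameter at most $(2\rho+o(1))\sqrt k$. By Jung's theorem, $m+1$ points of diameter $\ell$ lie in a Euclidean ball of radius $\ell\sqrt{m/(2m+2)}$. For large $k$, this radius is below $\rho'\sqrt k$, a contradiction.

Hence $(HE_c)$ is an $(m,\rho\sqrt k)$-packing in $\ell_\infty$, and Proposition 1 applies. ∎
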